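\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\ex}{ex}

\begin{document}
\title{\bf Rescheduling of unit-length jobs with incompatibility graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical jobs are assigned to machines so that the jobs on each machine form an independent set in an incompatibility graph $G$. We ask when the loads alone guarantee another assignment in which one load is smaller by 1, a second is larger by 1, and the others are unchanged. For three machines and connected cubic graphs on at least 8 vertices we give the complete answer. The smallest load can always grow at the expense of any load exceeding it by at least 2. In contrast, loads $a\geq b\geq c$ with $a\geq b+2$ can always be changed to $a-1,b+1,c$ if and only if $a-b>\min\{2(b-c),c/3\}$. For $m\geq 3$ machines and $\Delta(G)\leq m$, let $D$ be the total amount by which the smaller loads fall short of a load $n_j$. We show that $n_j$ can grow at the expense of any load exceeding it by at least $D+\min\{D,n_j\}+2(m+1)^m$, and we find the new assignment in $O(m^2n)$ time for $n$ jobs. In terms of $D$ and $n_j$ this bound is best possible up to a constant depending only on $m$.
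\end{abstract}

\section{Introduction}
A class of 22 children goes on a trip in three minibuses. Every child quarrels with exactly three others, and the teacher has kept the quarreling children apart by forming groups of 9, 7 and 6. Different minibuses come for the way back. If they have 8, 7 and 7 seats, the children can certainly be regrouped. If they have 8, 8 and 6 seats, this may be impossible, although these sizes are also more even than the old ones. In this paper we explain the difference.

In the language of scheduling, we have $n$ unit-length jobs, machines $M_1,\ldots,M_m$, and an \emph{incompatibility graph} $G$ whose edges join jobs that cannot share a machine. A schedule is a proper coloring $(V_1,\ldots,V_m)$ of $G$, where classes may be empty. The \emph{load} of $M_l$ is $n_l=|V_l|$, and the \emph{type} of the coloring is $(n_1,\ldots,n_m)$. On uniform machines with speeds $s_1,\ldots,s_m$ the schedule length $C_{\max}=\max_l n_l/s_l$ depends only on the type. We say that a \emph{transfer from $i$ to $j$} is possible if $G$ has a coloring in which these two classes have sizes $n_i-1$ and $n_j+1$, and every other class keeps its size. Any number of jobs may change machines.

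Furma\'nczyk and Kubale \cite{fk} schedule cubic graphs on three uniform machines by means of transfers from the largest class to the smallest one, adapting a procedure of Chen, Lih and Wu \cite{clw}. This raises our question: \emph{which transfers are guaranteed by the type alone?} We assume that $m\geq 3$ and $\Delta(G)\leq m$, which is the natural extension of their model. By Brooks' theorem a schedule then exists unless $G$ contains $K_{m+1}$.

Several lines of research are close to this question. In line graphs \cite{ff}, and more generally in claw-free graphs \cite{stanley}, every transfer from a larger class to a smaller one is possible. Stanley calls graphs with this property \emph{nice}. For bounded degree, most attention has gone to types that all graphs possess. Equitable colorings exist for $\Delta(G)<m$ by the Hajnal--Szemer\'edi theorem \cite{hs,kk}. For $\Delta(G)=m$ the connected exceptions were determined in \cite{clw} when $m=3$, and recently by Choi and Sieniawski \cite{cs} for all $m$. Birken \cite{birken} and Kim and Xiang \cite{kx} prescribe unequal sizes, all at most $\lceil n/(\Delta(G)+1)\rceil$. Other results start from a given coloring but do not control all the sizes exactly. Kostochka and Nakprasit \cite{kn} pass from a partial coloring to a full one without decreasing any size, and Bernshteyn and Conley \cite{bc} make a coloring more equitable by local moves when $\Delta(G)<m$. Colorings of cubic graphs with one large class and two nearly equal ones were studied in \cite{fkr,fk2}. We know of no earlier threshold for transfers.

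The paper is divided according to the number of machines. Section \ref{sec2} treats three machines. We determine exactly which transfers are guaranteed in connected cubic graphs with $n\geq 8$, and which transfers from a larger to a smaller class are guaranteed in subcubic graphs without $K_{3,3}$. We also show that in general it is NP-complete to decide whether a transfer is possible in a subcubic graph. Section \ref{sec3} treats arbitrary $m$. Write $x^+=\max\{x,0\}$ and put
\begin{equation}\label{eqT}
D=\sum_{l=1}^m (n_j-n_l)^+,\qquad T=D+\min\{D,n_j\}.
\end{equation}
We prove that if the differences $n_i-n_j$ over a set $I$ of colors add up to at least $T+2(m+1)^m$, then a transfer from some $i\in I$ to $j$ is possible. In particular, a smallest class can grow at the expense of any class exceeding it by $2(m+1)^m$. A construction shows that the term $T$ cannot be lowered by more than a constant depending on $m$. The last section lists what remains open.

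\section{Rescheduling of cubic and subcubic graphs}\label{sec2}

We first fix some notation. By $d_U(v)$ we denote the number of neighbors of $v$ in a set $U$. For disjoint independent sets $U$ and $W$, a \emph{$(U,W)$-chain} is a component $K$ of $G[U\cup W]$, that is, a Kempe chain. Its \emph{excess} is $\ex(K)=|K\cap U|-|K\cap W|$. The excesses of all chains add up to $|U|-|W|$. \emph{Swapping} the two sides of $K$ keeps both sets independent and moves $\ex(K)$ units of size from $U$ to $W$. Since $K$ is connected, $\sum_{w\in K\cap W}d_U(w)\geq |K|-1$. Hence
\begin{equation}\label{eqex}
\ex(K)\leq 1+\sum_{w\in K\cap W}(d_U(w)-2)^+ .
\end{equation}

The next lemma is proved by a standard greedy argument.

\begin{lemma}\label{grow}
Let $H$ be a bipartite graph with sides $X$ and $Y$, in which the vertices of $X$ have degree at most $3$, and let $1\leq p\leq |X|$.
\begin{enumerate}[(i)]
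\item If $|Y|\leq 2|X|$, then some $p$ vertices of $X$ have at most $2p+1$ neighbors in total.
\item If $|X|=|Y|=3p$, $\Delta(H)\leq 3$ and $H\neq K_{3,3}$, then some $p$ vertices of $X$ have at most $2p$ neighbors in total.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Order the components $K$ meeting $X$ by nondecreasing ratio $|K\cap Y|/|K\cap X|$. For the union of any initial segment the ratio is at most 2. Take the $X$-vertices of whole components as long as their number does not exceed $p$. Take the missing $t$ vertices from the next component so that each one after the first shares a neighbor with an earlier one. They have at most $2t+1$ neighbors.

(ii) The case $p=1$ is clear. For $p\geq2$ add edges, possibly parallel, to make $H$ cubic and bipartite. If there were no cycle of length at most $2p$, breadth-first search from an edge would give $|X|\geq 2^{p+1}-1>3p$. So let $S$ be the set of $X$-vertices of such a cycle. Then $1\leq|S|\leq p$ and $|N(S)|\leq 2|S|$. The last inequality is preserved when we add to $S$ a vertex having a neighbor in $N(S)$. If there is no such vertex, then $|N(S)|=|S|$ by regularity, and any vertex of $X\setminus S$ may be added. Continue until $|S|=p$.
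\end{proof}

\texttt{Procedure 1} fills up the smallest class when the other two are at least as large as required. The numbers $p=|A|-a$ and $q=|B|-b$ always refer to the current coloring. A vertex may be moved only to a class in which it has no neighbor.

\floatname{algorithm}{Procedure}
\begin{algorithm}
\caption{Filling the smallest class}
\begin{algorithmic}
\Require {Subcubic graph $G$, integers $a,b\geq c\geq0$ with $a+b+c=n$, and a coloring $(A,B,C)$ with $p,q\geq0$. If $a=b=c$, then $G$ contains no $K_{3,3}$.}
\Ensure {Coloring of type $(a,b,c)$.}
\end{algorithmic}
\begin{enumerate}
\item As long as possible, move a vertex from $C$ to $A$ or $B$, or from $A$ to $B$ if $1\leq p\leq q$, or from $B$ to $A$ if $1\leq q\leq p$.
\item Call a chain \emph{long} if it has excess 1 and more than one vertex. Exchange the names $(A,a)$ and $(B,b)$ if necessary so that $p\leq q$. If $p=q$, arrange that $a\leq b$. If also $a=b$, arrange that a long $(A,C)$-chain exists, if this is possible.
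\item While $p>0$ and a long $(A,C)$-chain exists, swap it.
\item Let $X$ be the set of vertices of $A$ with no neighbor in $C$, and let $Y$ be the set of $(B,C)$-chains of excess 1. Find $p$ vertices in $X$ and $q$ chains in $Y$ with no edge between them. Swap the chains and move the vertices to $C$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{fill}
\emph{\texttt{Procedure 1}} returns a coloring of type $(a,b,c)$ in $O(n^2)$ time.
\end{lemma}
\begin{proof}
Throughout we have $p,q\geq 0$ and $|C|=c-p-q$. Each move in Step 1 increases $p+q+\max\{p,q\}$, so there are at most $2c$ moves. After Step 1 every vertex of $C$ has a neighbor in both $A$ and $B$. This property survives Step 3. Indeed, if that step does anything, then $1\leq p\leq q$, so every vertex outside $B$ has a neighbor in $B$. The set $B$ does not change, and a long chain has no isolated vertex.

Thus in Step 4 each vertex of $C$ has at most two neighbors in $A$ and at most two in $B$. By (\ref{eqex}), all $(A,C)$-chains and $(B,C)$-chains have excess at most 1. Therefore
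$$|Y|\geq |B|-|C|=p+2q+b-c,$$
which settles the case $p=0$. If $p\geq1$, then no long $(A,C)$-chain is left, so $|X|\geq |A|-|C|\geq 2p+q$. Join a vertex of $X$ to a chain of $Y$ if it has a neighbor in that chain.

If $p<q$ or $b>c$, keep exactly $2p+q+1\leq 2|X|$ chains of $Y$. Lemma \ref{grow}(i) gives $p$ vertices of $X$ which avoid $q$ of them. Otherwise $p=q$ and $b=c$. Then Step 3 made no swap, so by Step 2 we have $a=b=c$ and all chains in $Y$ are single vertices. Now apply Lemma \ref{grow}(ii) to $3p$ vertices of $X$ and $3p$ vertices of $Y$.

Hence Step 4 can be performed, and it gives a proper coloring of the required type. There are $O(n)$ moves and swaps, each found in linear time, and the constructions of Lemma \ref{grow} take $O(n^2)$ time.
\end{proof}

The case $a=b=c$ of this lemma is due to Chen, Lih and Wu \cite{clw}.

\begin{theorem}\label{sub}
Let $a\geq b\geq c\geq0$, and let $G$ be a subcubic graph with a coloring of type $(a,b,c)$.
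\begin{enumerate}[(i)]
\item A transfer to a smallest class is possible from any class of size at least $c+2$, unless the new type is $(n/3,n/3,n/3)$ and $G$ contains $K_{3,3}$.
\item If $a\geq b+2$ and $a-b>2(b-c)$, then $G$ has a coloring of type $(a-1,b+1,c)$.
\end{enumerate}
The new colorings can be found in $O(n^2)$ time. Conversely, if $2\leq a-b\leq 2(b-c)$, then some subcubic graph has a coloring of type $(a,b,c)$ but none of type $(a-1,b+1,c)$.
\end{theorem}
\begin{proof}
We start with (ii). Let $(A,B,C)$ be the given coloring. If some $(B,C)$-chain has negative excess, we swap it, obtaining $|B|\geq b+1$, and apply Lemma \ref{fill} with the target $(a-1,b+1,c)$. Otherwise at most $b-c$ vertices of $B$ have no neighbor in $C$, since each of them is a chain of excess 1. So at most $b-c$ vertices of $B$ have three neighbors in $A$. By (\ref{eqex}), an $(A,B)$-chain of excess $k\geq2$ contains at least $k-1\geq k/2$ of these vertices. The total excess of such chains is therefore at most $2(b-c)<a-b$. Hence some $(A,B)$-chain has excess 1, and we swap it.

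Part (i) follows from Lemma \ref{fill} if $b>c$, and from (ii) if $b=c$.

For the converse put $d=a-b$, $e=b-c$, $t=\lfloor d/2\rfloor-1$ and $r=e-t$. As $d\leq 2e$, we have $r\geq1$, and $r\geq2$ if $d$ is odd. We build a bipartite graph $G_0$ with sides $X$ and $Y$. It consists of $t$ copies of $K_{1,3}$ with centers in $Y$ and one more component. In that component $y_k\in Y$ is adjacent to $x_k,x_{k+1},x_{k+2}\in X$ for $k=1,\ldots,r$, except that for odd $d$ the neighbors of $y_r$ are $x_{r+1},x_{r+2},x_{r+3}$. Then $G_0$ is subcubic, $|X|=e+d$, $|Y|=e$, and every $(X,Y)$-chain has excess 2 or 3.

The union of $G_0$ and $c$ disjoint triangles has a coloring of type $(a,b,c)$. In any coloring with $|C|=c$, the class $C$ has one vertex in each triangle and none in $G_0$. So $|A|-|B|$ is either $d$ or at most $d-4$, and the type $(a-1,b+1,c)$ does not occur.
\end{proof}

Regularity gives one more way to enlarge a class. In a cubic graph with a coloring $(A,B,C)$ there are $\frac32(|B|+|C|-|A|)$ edges between $B$ and $C$. Consequently,
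\begin{equation}\label{eqreg}
\text{if } |A|-|B|>|C|/3, \text{ then some vertex of } C \text{ has no neighbor in } B.
\end{equation}
It turns out that nothing else is guaranteed. Call a transfer \emph{forced} for a type if it is possible in every connected cubic graph having a coloring of this type. A transfer from $i$ to $j$ with $n_i=n_j+1$ merely renames two colors. The next theorem covers all the other transfers.

\begin{theorem}\label{cub}
Let $n=a+b+c\geq8$ be even, where $n/2\geq a\geq b\geq c\geq0$. For the type $(a,b,c)$ the following hold.
\begin{enumerate}[(i)]
\item Every transfer to the third class from a class of size at least $c+2$ is forced.
\item For $a\geq b+2$, the transfer to $(a-1,b+1,c)$ is forced if and only if $a-b>\min\{2(b-c),c/3\}$.
\item For $c\geq1$, the transfer to $(a,b+1,c-1)$ is forced if and only if $a-b>c/3$.
\item No transfer to the first class is forced.
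\end{enumerate}
Every forced transfer can be carried out in $O(n^2)$ time.
\end{theorem}
\begin{proof}
A connected cubic graph with $n\geq8$ contains no $K_{3,3}$. So the positive statements follow from Theorem \ref{sub} and (\ref{eqreg}). In (ii) with $a-b>c/3$ we first use (\ref{eqreg}) and then Lemma \ref{fill}.

For the negative statements put again $d=a-b$ and $e=b-c$. Let $G_0$ be a subcubic bipartite graph with sides of sizes $|X|=e+d$ and $|Y|=e$, having no cubic component. Put $f=\sum_{v\in V(G_0)}(3-\deg v)$. Since $n=3c+|V(G_0)|$ is even, $c\equiv d\equiv f \pmod 2$.

Suppose that $c\geq2$ and $f\leq c$. Take triangles $u_kv_kw_k$ for $k=1,\ldots,c$ and add the edges $v_ku_{k+1}$, with indices modulo $c$. Join $f$ of the vertices $w_k$ to $G_0$, one edge each, so that all its vertices get degree 3. Add a perfect matching on the remaining $w_k$. The resulting graph is connected and cubic. Put $X$ and all $u_k$ in $A$, put $Y$ and all $v_k$ in $B$, and put all $w_k$ in $C$. Then, for one end $w_k$ of each matching edge, exchange the colors of $v_k$ and $w_k$. This is a proper coloring of type $(a,b,c)$.

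(ii) Let $2\leq d\leq\min\{2e,c/3\}$ and take $G_0$ from the proof of Theorem \ref{sub}. Here $f=3d\leq c$. Our cubic graph has the example of that theorem as a spanning subgraph, so it has no coloring of type $(a-1,b+1,c)$.

(iii) Let $3d\leq c$. By parity $c\geq2$. The $c$ disjoint triangles exclude a class of size $c-1$, so we only have to find $G_0$. If $d\geq2$, join $y_k$ to $x_k,x_{k+1},x_{k+2}$ for $k=1,\ldots,e$ and leave the rest of $X$ isolated. Then $f=3d\leq c$. If $d\leq1$ and $e+d\geq3$, take a connected cubic bipartite graph with sides of size $e+d$. Delete an edge if $d=0$ and a vertex if $d=1$. Then $f=2+d\leq c$. If $d\leq 1$ and $e+d\leq2$, take $G_0=K_{e+d,e}$. Then $f\leq c$, except for the types $(3,3,2)$, $(4,4,2)$ and $(5,4,3)$, where $f=c+2$. In these three cases we omit the edge $v_cu_1$, and join $u_1$ to a vertex of $Y$ and $v_c$ to a vertex of $X$. The same coloring remains proper.

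(iv) If $a=n/2$, take any connected cubic bipartite graph on $n$ vertices. Otherwise take the graph constructed in (iii) for the type $(a,a,n-2a)$, and note that its part $G_0$ has a perfect matching. In both cases the vertices are covered by $a$ cliques, so no class can have size $a+1$. By Lemma \ref{fill} the graph has a coloring of type $(a,b,c)$.
\end{proof}

When the type gives no guarantee, deciding whether a transfer is possible can be hard.

\begin{theorem}
Given a subcubic graph and a coloring of type $(b+3,b,c)$ with $b\geq c$, it is \emph{NP}-complete to decide whether the graph has a coloring of type $(b+2,b+1,c)$.
\end{theorem}
\begin{proof}
The problem is in NP. Let $\Phi$ be an instance of 3-SAT, and let $u,w$ be new variables. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the not-all-equal clauses $(\ell_1,\ell_2,y)$, $(\bar y,\ell_3,z)$, $(\bar z,u,w)$, where $y,z$ are new for each clause. The three can be satisfied by a choice of $y,z$ exactly when $\ell_1,\ell_2,\ell_3,u,w$ are not all equal. So a solution with $u$ false and $w$ true is easy to find, while a solution with both false exists if and only if $\Phi$ is satisfiable.

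Represent each variable by a sufficiently long even cycle whose vertices stand alternately for its two literals. Represent each of the $c$ new clauses by a triangle whose three vertices are joined to vertices of its three literals. Attach pendant vertices to two vertices of the literal $u$ and to one vertex of the literal $\bar w$. Use each cycle vertex at most once, so that the graph is subcubic.

In a coloring with $|C|=c$ all vertices outside the triangles lie in $A\cup B$. Read $A$ as true and $B$ as false. A triangle can be colored exactly when its three outside neighbors do not all have the same color. Thus such colorings correspond to solutions. The difference $|A|-|B|$ comes from the pendant vertices alone. It equals 3 when $u$ is false and $w$ is true, and it equals 1 exactly when both are false.
\end{proof}

We close the section with a consequence for uniform machines. We use Catlin's theorem \cite{catlin} in the following form: a subcubic graph without $K_4$ has a 3-coloring in which one class has size $\alpha(G)$, the independence number.

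\begin{corollary}\label{cor}
Let $G$ be a connected cubic graph on $n\geq8$ vertices. Let $a\geq b\geq c\geq0$ be integers with sum $n$ such that
$$b\leq\max\{\lceil (n-a)/2\rceil,\ 2\alpha(G)-n/2\}.$$
Then $G$ has a coloring of type $(a,b,c)$ if and only if $a\leq\alpha(G)$.
\end{corollary}
\begin{proof}
Let $a\leq\alpha(G)$ and start from a coloring with $|A|=\alpha(G)$. If $b\leq2\alpha(G)-n/2$, then by (\ref{eqreg}) we can move vertices from $C$ to $B$ until $|B|\geq b$. Otherwise $b=\lceil(n-a)/2\rceil$. While $|A|>a$, the smallest class has at most $a-1$ vertices, so Theorem \ref{sub}(i) gives a transfer from $A$ to it. When $|A|=a$, one of the other classes has at least $b$ vertices. In both cases Lemma \ref{fill} finishes the proof.
\end{proof}

For $b=\lceil(n-a)/2\rceil$ such colorings were obtained in \cite{fkr} under the assumption $\alpha(G)\geq0.4n$, and the case of smaller $\alpha(G)$ was left open there. It follows that for $s_1\geq s_2=s_3$ and every graph as in the corollary, the optimal schedule length is
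$$C^*_{\max}=\min_{\lceil n/3\rceil\leq k\leq\alpha(G)}\max\{k/s_1,\ \lceil (n-k)/2\rceil/s_2\}.$$
Moreover, almost all cubic graphs are connected and have $\alpha(G)\geq0.43n$ \cite{fs}. So fix speeds $s_1\geq s_2\geq s_3$ with sum 1 such that $s_1<0.43$ and $s_2<0.36$. Then for almost all cubic graphs the optimal schedule is as short as it would be without any conflicts.

\section{Rescheduling of graphs of higher degree}\label{sec3}

Let $m\geq3$ and $\Delta(G)\leq m$. We fix a type $(n_1,\ldots,n_m)$, a color $j$, and a nonempty set $I$ of colors with $j\notin I$. We want a transfer from some $i\in I$ to $j$. By (\ref{eqex}), chains of large excess are caused by vertices of $V_j$ with at least three neighbors of one color. Such a vertex misses some other color and can be moved away, provided that we have a vertex to put in its place. We therefore collect replacements, one color at a time. The colors for which we have them play the role of the accessible classes of Kierstead and Kostochka \cite{kk}. Exchanging several vertices at once is also central in \cite{cs}.

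Put $t_k=(m+1)^{m-1-k}$. A \emph{reserve} in a coloring of our type is a pair $(P,F)$ such that
\begin{itemize}
\item $P$ is a set of $k$ colors outside $I\cup\{j\}$, so that $0\leq k\leq m-2$;
\item $F$ consists of exactly $t_k$ vertices of each color in $P$, and $F\cup V_j$ is independent.
\end{itemize}
The pair $(\emptyset,\emptyset)$ is a reserve. For every reserve we have $t_k>m$ and $|F|=kt_k\leq t_1$.

Given a reserve, let $Z$ be the set of vertices of $V_j$ that have a neighbor of every color in $P$, and let $H=V_j\setminus Z$. Let $Q$ be the set of colors outside $P\cup\{j\}$. For $l\in Q$ we write $d_l$ for $d_{V_l}$, and we call a $(V_l,Z)$-chain an \emph{$l$-chain}. An $l$-chain is \emph{usable} if it has positive excess, no neighbor in $F$, and at most $m$ neighbors in $H$. Let $N_l$ be the number of usable $l$-chains, and put
$$\mu_l=|\{z\in Z: d_l(z)=0\}|,\qquad h_l=\sum_{z\in Z}(d_l(z)-2)^+ .$$

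Suppose we are given $t$ usable $l$-chains, where $mt\leq t_k$, and an integer $\rho$ with $0\leq\rho\leq\mu_l$. The \emph{exchange} with these data consists of three operations.
\begin{enumerate}[(a)]
\item Move each vertex of $H$ adjacent to the chains to a color in $P$ in which it has no neighbor. For each such vertex move a different vertex of $F$ of that color to $V_j$.
\item Swap the chains.
\item Move $\rho$ vertices $z\in Z$ with $d_l(z)=0$ to $V_l$.
\end{enumerate}
Here $Z$, $H$ and $d_l$ refer to the coloring before the exchange.

\begin{lemma}\label{exch}
If the chains have total excess $\varepsilon$, then the exchange gives a proper coloring in which $\varepsilon-\rho$ units of size have passed from $V_l$ to $V_j$ and all other sizes are unchanged. The new class $V_j$, the unused vertices of $F$ and the vertices moved in \emph{(c)} together form an independent set.
\end{lemma}
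\begin{proof}
At most $mt\leq t_k$ vertices of $H$ are moved, so $F$ contains enough replacements. The vertices in (c) are chains of excess $-1$, so they do not lie in the swapped chains. This gives the claim about sizes.

Every vertex entering a class other than $V_j$ comes from the independent set $V_j$, and it has no neighbor among the vertices staying in that class. So these classes remain independent. The set in the last claim consists of a subset of the old $F\cup V_j$ and of the $V_l$-vertices of the chains. The latter have no neighbor in $F$, and all their neighbors in $V_j$ were moved in (a) or (b). Hence this set is independent too.
\end{proof}

\floatname{algorithm}{Algorithm}
\setcounter{algorithm}{0}
\begin{algorithm}
\caption{Transfer to a given class}
\begin{algorithmic}
\Require {Graph $G$ with $\Delta(G)\leq m$, an $m$-coloring, a color $j$ and a set $I$ of other colors satisfying (\ref{eqmain}).}
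\Ensure {Transfer from some $i\in I$ to $j$.}
\end{algorithmic}
\begin{enumerate}
\item Delete from $I$ all colors $i$ with $n_i<n_j$. Set $P=F=\emptyset$.
\item If for some $i\in I$ there is a usable $i$-chain $K$ with $\ex(K)\leq\mu_i+1$, perform the exchange with $K$ and $\rho=\ex(K)-1$, and stop.
\item Put $t=t_{|P|+1}$. Find $l\in Q\setminus I$ with $N_l\geq t$ and $\mu_l\geq h_l+t$. Perform the exchange with $t$ usable $l$-chains and with $\rho$ equal to their total excess.
\item Let the new $F$ consist of $t$ unused vertices of $F$ of each color in $P$, and of $t$ vertices moved in (c). Add $l$ to $P$ and go to Step 2.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{main}
Let $m\geq3$, and let $G$ be a graph with $\Delta(G)\leq m$ and a coloring of type $(n_1,\ldots,n_m)$. Let $j$ be a color, let $T$ be given by \emph{(\ref{eqT})}, and let $I$ be a set of colors other than $j$. If
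\begin{equation}\label{eqmain}
\sum_{i\in I}(n_i-n_j)\geq T+2(m+1)^m,
\end{equation}
then a transfer from some $i\in I$ to $j$ is possible. \emph{\texttt{Algorithm 1}} finds it in $O(m^2n)$ time.
\end{theorem}
\begin{proof}
Step 1 preserves (\ref{eqmain}), and by Lemma \ref{exch} the exchange in Step 2 is a transfer. In Step 3 the total excess lies between $t$ and $h_l+t\leq\mu_l$, by (\ref{eqex}). Also $t_{|P|}=(m+1)t$. So the exchange is defined, keeps the type, and leaves at least $t$ unused vertices of $F$ in each color of $P$. By Lemma \ref{exch}, Step 4 produces a reserve. There are at most $m-1$ rounds, and each takes $O(mn)$ time.

It remains to prove that the color $l$ in Step 3 exists. Suppose that, for some reserve, Step 2 does not apply and there is no such color. Put $\beta=(m+1)^{m-1}$, so that $m|F|+t\leq\beta$. For $l\in Q$ put
$$\delta_l=h_l-\mu_l,\qquad g_l=|\{z\in Z: d_l(z)\geq3\}|.$$

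First we count chains. At most $m|F|$ of the $l$-chains have a neighbor in $F$. At most $|H|$ of them have more than $m$ neighbors in $H$, since at most $m|H|$ edges leave $H$. So at most $N_l+m|F|+|H|$ chains have positive excess. By (\ref{eqex}) their total excess is at most this number plus $h_l$. There are also $\mu_l$ one-vertex chains of excess $-1$, and all the excesses add up to $n_l-|Z|=n_l-n_j+|H|$. The term $|H|$ cancels, and we obtain
\begin{equation}\label{eqch}
n_l-n_j\leq\delta_l+N_l+m|F|\qquad(l\in Q).
\end{equation}

Next we use the degrees. A vertex $z\in Z$ has a neighbor of each color in $P$, and $|P|+|Q|=m-1$. Hence $\sum_{l\in Q}(d_l(z)-1)\leq1$. Let $\gamma(z)$ be the number of $l\in Q$ with $d_l(z)\geq3$, and put
$$\delta(z)=\sum_{l\in Q}(d_l(z)-2)^+-|\{l\in Q: d_l(z)=0\}|.$$
Comparing the sums term by term gives $\delta(z)+\gamma(z)\leq1$. This implies $\delta(z)\leq0$ if $\gamma(z)\geq1$, and $\delta(z)\leq0$ is obvious if $\gamma(z)=0$. Summing over $z\in Z$, we get
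\begin{equation}\label{eqdeg}
\sum_{l\in Q}\delta_l\leq0,\qquad \sum_{l\in Q}(\delta_l+g_l)\leq n_j.
\end{equation}

Let $l\in Q\setminus I$. By assumption $\delta_l>-t$ or $N_l<t$. Using (\ref{eqch}) in the second case, we see that in both cases $\delta_l\geq-(n_j-n_l)^+-\beta$. With $w=|Q\setminus I|$, inequalities (\ref{eqdeg}) now yield
\begin{equation}\label{eqI}
\sum_{i\in I}\delta_i\leq D+w\beta,\qquad \sum_{i\in I}(\delta_i+g_i)\leq D+n_j+w\beta.
\end{equation}

Finally, let $i\in I$. Since Step 2 does not apply, every usable $i$-chain has excess at least $\mu_i+2$. By (\ref{eqex}) it contributes at least $\mu_i+1$ to $h_i$. In particular it contains a vertex counted by $g_i$, so $N_i\leq g_i$. We also have $N_i\leq\delta_i+\beta$. Indeed, if $N_i\geq1$, then $\delta_i\geq N_i(\mu_i+1)-\mu_i\geq N_i$. If $N_i=0$, the inequality follows from (\ref{eqch}) and $n_i\geq n_j$. Substituting the two bounds on $N_i$ in (\ref{eqch}) gives
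$$n_i-n_j\leq2\delta_i+2\beta,\qquad n_i-n_j\leq\delta_i+g_i+\beta.$$
We sum over $I$ and use (\ref{eqI}) together with $w+|I|\leq m-1$:
$$\sum_{i\in I}(n_i-n_j)\leq\min\{2D,\ D+n_j\}+2(m-1)\beta<T+2(m+1)^m .$$
This contradicts (\ref{eqmain}).
\end{proof}

We now show that $T$ is the right quantity.

\begin{theorem}\label{sharp}
Let $m\geq3$, let $n_1,\ldots,n_m$ be nonnegative integers, and let $j$ be a color for which $I=\{i: n_i>n_j\}$ is nonempty. Suppose that $n_i-n_j$ is even for all $i\in I$ and
$$\sum_{i\in I}(n_i-n_j)\leq T-m(|I|-1).$$
Then some graph $G$ with $\Delta(G)\leq m$ has a coloring of type $(n_1,\ldots,n_m)$ for which no transfer from any $i\in I$ to $j$ is possible.
\end{theorem}
\begin{proof}
Let $L=\{l:n_l<n_j\}$, so $|L|\leq m-2$. Since $T\geq2$, we have $n_j\geq 1$. List each $l\in L$ exactly $n_j-n_l$ times in a row, and deal the $D$ entries cyclically to sets $L_1,\ldots,L_{n_j}$. No set receives a color twice, and exactly $\min\{D,n_j\}$ sets are nonempty.

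Take $n_j$ disjoint cliques, where the $k$th has one vertex of each color outside $L_k$. Every color $l$ now occurs $\min\{n_l,n_j\}$ times. If $L_k\neq\emptyset$, we give the $k$th clique the \emph{capacity} $|L_k|+1$. The capacities lie between 2 and $m-1$, and they add up to $T$. In a clique of capacity $\kappa$ we may add $x\leq\kappa$ nonadjacent copies of one vertex, and all degrees stay at most $m$.

We add the missing vertices in this way, treating the colors $i\in I$ one after another. Each clique with a capacity is used at most once, in the order of nondecreasing capacity. If $\rho>0$ vertices of color $i$ are still missing and the next clique has capacity $\kappa$, we add $x$ copies of its vertex of color $i$, where
$$x=\begin{cases}\rho&\text{if }\rho\leq\kappa,\\ \kappa-1&\text{if }\rho=\kappa+1,\\ \kappa&\text{if }\rho\geq\kappa+2.\end{cases}$$
The number $\rho$ is never 1, and it is even as long as $\kappa=2$. Hence always $2\leq x\leq\kappa$. Each color wastes less than $m$ units of capacity. So when a color starts, its $\rho$ is at most the total capacity of the unused cliques. This inequality is preserved: in the middle case it forces another clique to exist, and the new $\rho$ is 2. Thus we never run out of cliques, and we obtain a graph $G$ with a coloring of the required type.

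Consider any $m$-coloring of $G$ in which every $l\in L$ occurs $n_l$ times. The $k$th component is complete multipartite with $m-|L_k|$ parts, so it uses at least $|L|-|L_k|$ colors from $L$. But
$$\sum_{k}(|L|-|L_k|)=n_j|L|-D=\sum_{l\in L}n_l .$$
Hence it uses exactly $|L|-|L_k|$ colors from $L$. It follows that it uses all colors outside $L$ and that each of its parts is monochromatic. So color $j$ occupies exactly one part in each of the $n_j$ components. Every part has size 1 or at least 3, and therefore color $j$ cannot occur $n_j+1$ times.
\end{proof}

\section{Final remarks}

How complete is the picture for more than three machines? Suppose the loads above $n_j$ exceed it by even numbers. Then Theorems \ref{main} and \ref{sharp} locate, up to a constant depending on $m$, the point from which $M_j$ is sure to be able to relieve some busier machine. For odd differences, or for one prescribed machine among several busier ones, we have proved only that (\ref{eqmain}) is sufficient. A smaller threshold may hold for some of these types.

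For $m=3$ we have $T=2D$, and Theorem \ref{sub} replaces the constant $2(m+1)^m$ by 1 for a single prescribed machine, with $K_{3,3}$ as the only obstacle. We do not know whether the same is true for larger $m$. That is, if $\Delta(G)\leq m$ and $G$ contains no $K_{m,m}$, is a transfer from $i$ to $j$ always possible when $n_i-n_j>T$? The case $D=0$ of a positive answer would already extend the theorems of Hajnal and Szemer\'edi \cite{hs} and of Choi and Sieniawski \cite{cs}.

\end{document}
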